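# Surrogate Gradients of Feedback Spiking Neural Networks Converge to Implicit Gradients up to Spectral Norm π/(2 ln n)

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback spiking neural network can be trained by backpropagation through time (BPTT) with a surrogate derivative, or by implicit differentiation of the equation satisfied by its equilibrium firing rates. We ask when the two methods compute the same gradient in the limit of many time steps. For $n$ integrate-and-fire neurons with threshold $V_{th}$, the critical spectral norm of the feedback weights is $(\pi/2+o(1))V_{th}/\ln n$, whatever the shape of the surrogate. Below this value, the surrogate gradient always converges to the implicit gradient. Above it, the surrogate gradient can grow exponentially on an open set of parameters, although the firing rates converge and the membrane potentials stay bounded. The proof also determines, with its sharp constant, the largest spectral norm for which Gauss–Seidel relaxation is stable in every update order.

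## 1 Introduction

Spiking neural networks (SNNs) are hard to train because spike generation is discontinuous. The usual remedy is to run BPTT with a hand-picked surrogate in place of the derivative of the step function [8, 13]. Xiao et al. [14] argue that this accumulates approximation errors over time, and propose an alternative for feedback SNNs (FSNNs). Under a boundedness assumption on the potentials, they show that the firing rates approach a fixed point when the feedback matrix satisfies $\|W\|_2<V_{th}$. Their method, IDE, differentiates the fixed-point equation.

This gives an exact gradient against which the surrogate one can be measured. *In a network that converges to its equilibrium, does the surrogate gradient converge to the gradient of that equilibrium?*

The condition $\|W\|_2<V_{th}$ is not enough for this, and neither is any smaller constant. We find the condition that is. Our contributions are as follows.

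1. We show that surrogate BPTT solves the linear system of implicit differentiation by Gauss–Seidel relaxation, on a schedule set by the membrane potentials. If $W$ is stable under all schedules, the two gradients agree in the limit (Theorem 1).
2. We prove stability under all schedules whenever $\|W\|_2\le(\pi/2-o(1))V_{th}/\ln n$ (Theorem 2).
3. We prove that $\pi/2$ is sharp for every admissible surrogate, with exponential growth on an open set of parameters (Theorem 3). The order $1/\ln n$ remains sharp for constant inputs (Proposition 1).

## 2 Related Work

**Surrogate and Implicit Gradients.** Zenke and Vogels [16] observed that learning is insensitive to the shape of the surrogate. Gygax and Zenke [5] justify surrogates through stochastic neurons. The closest work is OTTT [15]. It drops the derivative through the reset and shows, under additional assumptions, that the resulting update has positive inner product with the implicit gradient. We keep the full BPTT gradient and identify its limit. Derivatives of smooth contractive iterations are known to converge to implicit derivatives [4], but spiking dynamics are neither smooth nor contractive. Oh and Lee [9] study the forward pass under conditions on $\|W\|_\infty$.

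**Relaxation in Arbitrary Order.** The classical sufficient condition $\rho(|W|)<1$ [2] follows from a spectral norm bound only when $\|W\|_2<n^{-1/2}$. For the cyclic order, a logarithm enters through triangular truncation [10], whose norm is asymptotic to $(\ln n)/\pi$ [1]. That tool treats a sweep in which each coordinate is updated once. Our schedules have unbounded length and arbitrary repetitions.

We measure trajectories by an integral of the truncated variation [6]. This is a version of the interpolation norm of Pisier and Xu [11], whose nearly Hilbertian behavior suggested our approach. We do not claim the logarithmic order in Lemma 1 as new. Its sharp constant and its application are new to our knowledge. The last step of Appendix C is in the spirit of [12], and Appendix D uses the fluid-limit method of queueing theory [3].

## 3 Preliminaries

We rescale so that $V_{th}=1$. We write $|\cdot|$ for the Euclidean norm of a vector and $|\cdot|_\infty$ for its maximum norm. For a matrix, $|W|$ is the entrywise absolute value.

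### 3.1 Feedback Spiking Neural Network Models

The discrete model of [14] starts from $u[0]=s[0]=0$ and follows

$$v[t]=\lambda u[t-1]+Ws[t-1]+Fx[t]+b,\qquad s[t]=H(v[t]-1),\qquad u[t]=v[t]-s[t].\tag{1}$$

Here $H$ is the step function with $H(0)=1$, and the inputs $x[t]$ are bounded. The integrate-and-fire (IF) model has $\lambda=1$, and the leaky (LIF) model has $0<\lambda<1$. Put

$$\langle f\rangle[t]=\sum_{k=1}^t\lambda^{t-k}f[k],\qquad \Lambda_t=\langle1\rangle[t].$$

The (weighted) average firing rate is $a[t]=\langle s\rangle[t]/\Lambda_t$. For a reference input $x^*$, let

$$\Delta_T=1+\max_{t\le T}|\langle x-x^*\rangle[t]|.$$

Constant inputs have $\Delta_T=1$. In the IF model, inputs whose averages converge to $x^*$ have $\Delta_T=o(T)$.

### 3.2 Implicit and Surrogate Differentiation

Let $\sigma$ clip each coordinate to $[0,1]$. If $\|W\|_2<1$, there is a unique equilibrium $a^*=\sigma(z^*)$, where $z^*=Wa^*+Fx^*+b$. It is *nondegenerate* if no $z_i^*$ equals $0$ or $1$. In that case let $M=\operatorname{diag}(\mathbf 1\{0<z_i^*<1\})$. The implicit derivative in a parameter direction $(\dot W,\dot F,\dot b)$ solves

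$$\dot a^*=M(W\dot a^*+p^*),\qquad p^*=\dot Wa^*+\dot Fx^*+\dot b.\tag{2}$$

A surrogate $g$ is *admissible* if it is continuous, $0<g\le1$, and $g(u)=O(u^{-2})$ as $|u|\to\infty$. This includes the sigmoid, arctangent, fast-sigmoid and Gaussian surrogates of any width and of height at most one.

BPTT applies the chain rule to (1), with $D[t]=\operatorname{diag}\,g(v[t]-1)$ in place of $H'$. Its Jacobian maps the same direction to $\dot a[T]=\langle\dot s\rangle[T]/\Lambda_T$, where

$$\dot v[t]=\lambda(\dot v[t-1]-\dot s[t-1])+W\dot s[t-1]+p[t],\qquad \dot s[t]=D[t]\dot v[t],\tag{3}$$

and $p[t]=\dot Ws[t-1]+\dot Fx[t]+\dot b$. If the rates and these Jacobians converge, so does the gradient of every $C^1$ loss of the rates.

## 4 The Critical Spectral Norm

We first rewrite BPTT as a relaxation method. We then give a condition for its stability and show that the condition is sharp.

### 4.1 Surrogate Backpropagation as a Relaxation Method

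Let $y=\langle\dot s\rangle$. Summing (3) gives $\dot v[t]=(W-\lambda I)y[t-1]+\langle p\rangle[t]$. Hence

$$y[t]=\lambda(I-D[t])y[t-1]+D[t]\big(Wy[t-1]+B[t]\big),\tag{4}$$

with $B=\langle p\rangle$. The factor $I-D[t]$ comes from the reset. It turns the surrogate into a step size: a neuron near its threshold updates its coordinate, and a neuron far from it waits.

Call $W$ *schedule-stable* if there is $\kappa$ such that every solution of (4) with $\lambda=1$ satisfies

$$|y[T]|_\infty\le\kappa\Big(|y[0]|_\infty+\max_{t\le T}|B[t]|_\infty\Big),$$

for all $T$, all $B$, and all diagonal $D[t]$ with entries in $[0,1]$.

**Theorem 1.** *Let $W$ be schedule-stable with $\|W\|_2<1$, let $a^*$ be nondegenerate, and let $g$ be admissible. There is $\lambda_0<1$ such that, for all $\lambda\in[\lambda_0,1]$ and all unit directions,*

$$|a[T]-a^*|\le C\frac{\Delta_T}{\Lambda_T},\qquad |\dot a[T]-\dot a^*|\le C\frac{\Delta_T+\ln\Lambda_T}{\Lambda_T},$$

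*where $C$ does not depend on $T$ or $\lambda$.*

Appendix A gives the proof, which needs no assumption on the potentials. For constant inputs, the gradient error is $O(\ln T/T)$ in the IF model. In the LIF model its limit superior is $O((1-\lambda)\ln\frac1{1-\lambda})$ as $\lambda\to1$.

### 4.2 Stability below the Threshold

We need a norm on trajectories that no schedule can increase. For a real sequence or path $f$, let

$$V_\varepsilon(f)=\sup\sum_I(|\Delta_If|-\varepsilon)_+ .$$

The supremum is over finite families of time intervals with disjoint interiors, and $\Delta_If$ is the increment over $I$. For vector-valued $f$, put

$$V_\varepsilon(f)=\sum_iV_\varepsilon(f_i),\qquad \Phi_{\alpha,\beta}(f)=\int_\alpha^\beta V_\varepsilon(f)\,d\varepsilon,\qquad \Phi=\Phi_{0,\infty}.$$

Each coordinate chooses its own intervals, so even an orthogonal matrix can increase $\Phi$. The main estimate says by how much.

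**Lemma 1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $n\ge3$ and $L_n=\ln n+4\ln\ln n+C_0$. For every $W\in\mathbb R^{n\times n}$ and every finite sequence $y$ in $\mathbb R^n$,*

$$\Phi(Wy)^{1/2}\le\tfrac2\pi L_n\|W\|_2\,\Phi(y)^{1/2}.$$

**Theorem 2.** *If $n\ge3$ and $\|W\|_2<\pi/(2L_n)$, then $W$ is schedule-stable.*

These are proved in Appendices B and C. The idea is to change time so that oscillations of size $\varepsilon$ matter only on time scales between about $\varepsilon^2$ and $n\varepsilon^2$. This range has logarithmic length $\ln n$, and Fourier analysis then supplies the factor $2/\pi$.

### 4.3 Explosion above the Threshold

Define

$$\mu_n=\sum_{j=1}^{n-1}\frac1{n\sin(\pi j/n)}=\frac2\pi\ln n+O(1).$$

**Theorem 3.** *Let $g$ be admissible and let $1/\mu_n<\gamma\le1$. There are an eventually periodic input $x[t]\in\{0,\pm1\}^n$ and a nonempty open set of parameters $(W,F,b)$, for $n$ IF neurons, on which:*

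1. *$\|W\|_2<\gamma$, the equilibrium is nondegenerate, the potentials are bounded, and $a[T]=a^*+O(1/T)$;*
2. *in some parameter direction $\dot a^*=0$, while $|\dot a[T]|\ge e^{cT}$ for some $c>0$ and all large $T$.*

Appendix D gives the proof. The input is what an event camera reports when a dark dot cycles through $n$ pixels. These networks satisfy the hypotheses of the convergence theorem in [14], so IDE is asymptotically exact on them.

The experiments in [14] impose $\|W\|_2\le V_{th}/2$. Since $\mu_{32}\ge\frac2\pi\sum_{j\le15}j^{-1}>2$, BPTT can explode under that constraint with 32 neurons.

Let $\gamma_n(g)$ be the largest $\gamma\le1$ such that $\dot a[T]\to\dot a^*$ in all directions, for every IF network of $n$ neurons with $\|W\|_2<\gamma$, convergent average inputs, and a nondegenerate equilibrium. Theorems 1–3 give our main result.

**Corollary 1.** *For every admissible $g$ and $n\ge3$, we have $\pi/(2L_n)\le\gamma_n(g)\le1/\mu_n$. Thus, uniformly in $g$,*

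$$\gamma_n(g)=\frac{\pi}{2\ln n+O(\ln\ln n)}.$$

### 4.4 Constant Inputs

A network that receives a static input can generate a bad schedule by itself.

**Proposition 1.** *Let $g$ be admissible. For all large $n$, there is an IF network of $n$ neurons with constant input, a nondegenerate equilibrium and $\|W\|_2\le20/(g(0)\ln n)$, for which $a[T]=a^*+O(1/T)$ and conclusion 2 of Theorem 3 holds.*

Appendix E gives the proof.

## 5 Conclusion

Surrogate BPTT is a relaxation method for the linear system that IDE solves directly, and the surrogate only sets its schedule. In the worst case this method is reliable up to spectral norm $(\pi/2+o(1))V_{th}/\ln n$ and no further. Between that value and $V_{th}$, implicit differentiation can return the correct gradient on networks where BPTT diverges.

## Appendix A. Proof of Theorem 1

All times below are at most $T$.

**The leak.** Consider the states reachable from $0$ by (4) with $\lambda=1$ and $|B|_\infty\le1$. This set is bounded by $\kappa$ and is closed under multiplication by numbers in $[0,1]$. A leaky step from $y$ is a non-leaky step from $\lambda y$ with input $B+(1-\lambda)Wy$. So if $(1-\lambda)\kappa\|W\|_\infty\le\frac12$, every solution of (4) from $y[0]=0$ satisfies

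$$\max_t|y[t]|_\infty\le2\kappa\max_t|B[t]|_\infty.\tag{5}$$

**The firing rates.** Let $e=\langle s-a^*\rangle$, $r=z^*-a^*$ and $q[t]=(W-\lambda I)e[t-1]$. Summing (1) gives

$$v[t]-1=q[t]+\Lambda_tr+\eta[t],\qquad \eta[t]=O(\Delta_T).\tag{6}$$

Put $h=e[t]-\lambda e[t-1]=s[t]-a^*$. If $h_i>0$, then neuron $i$ fires and $a_i^*<1$. Thus $r_i\le0$ and $q_i+\eta_i\ge0$, so $h_i=d(q_i+\eta_i+1)$ for some $d\in[0,1]$. If $h_i<0$, then likewise $h_i=d(q_i+\eta_i-1)$. If $h_i=0$, take $d=0$.

Hence $e$ solves (4) for some schedule, with $B=O(\Delta_T)$. By (5), $e=O(\Delta_T)$, which is the first claim.

**The mask.** Write $d_t=D_{ii}[t]$, and define

$$\tau_i[0]=0,\qquad \tau_i[t]=\lambda(1-d_t)\tau_i[t-1]+d_t\Lambda_t.$$

Then $0\le\tau_i[t]\le\Lambda_t$. We claim that

$$\tau_i[t]=M_{ii}\Lambda_t+O(\Delta_T+\ln\Lambda_T).\tag{7}$$

Suppose $M_{ii}=0$. Then $r_i\ne0$ by nondegeneracy. Once $\Lambda_t\ge C\Delta_T$, equation (6) gives $d_t=O(\Lambda_t^{-2})$. Therefore $\tau_i[t]\le C\Delta_T+C\sum_{k\le t}\lambda^{t-k}/\Lambda_k$. By rearrangement, this sum is at most

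$$\sum_{k\le t}\frac{\lambda^{k-1}}{\Lambda_k}=\sum_{k\le t}\frac{\Lambda_k-\Lambda_{k-1}}{\Lambda_k}\le1+\ln\Lambda_t.$$

Suppose $M_{ii}=1$. Split time into maximal runs on which $s_i$ is constant. A run of length $k$ following time $t'$ has $e_i[t'+k]-\lambda^ke_i[t']=(s_i-a_i^*)\Lambda_k$. Hence $\Lambda_k=O(\Delta_T)$.

Let $J$ bound $|Ws+Fx+b|_\infty$. At the first step of a run we have $-J\le v_i\le1+J$, so $d_t\ge g_0$ for a constant $g_0>0$. The lag $l[t]=\Lambda_t-\tau_i[t]$ satisfies $l[t]=(1-d_t)(1+\lambda l[t-1])$. Throughout the run, therefore, $l[t]\le(1-g_0)l[t']+\Lambda_k$. Thus $l=O(\Delta_T)$, which proves (7).

**The gradient.** Let $\zeta=W\dot a^*+p^*$, so that $\dot a^*=M\zeta$. Put $\xi_i[t]=\zeta_i\tau_i[t]$. By (7),

$$\xi[t]=\Lambda_t\dot a^*+O(\Delta_T+\ln\Lambda_T).$$

Also $\langle p\rangle[t]=\Lambda_tp^*+O(\Delta_T)$. The difference $\langle\dot s\rangle-\xi$ solves (4) with input

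$$W\xi[t-1]+\langle p\rangle[t]-\Lambda_t\zeta=O(\Delta_T+\ln\Lambda_T).$$

Apply (5) and divide by $\Lambda_T$. ∎

## Appendix B. Proof of Lemma 1

We use three elementary facts.

* $V_\varepsilon$ is convex and does not increase under a nondecreasing change of time. In particular, linear interpolation preserves it, since the interpolant is the average of $f[\lfloor t+U\rfloor]$ over $U\in[0,1)$.
* $\Phi$ is convex, even and 2-homogeneous, so $\Phi^{1/2}$ is a seminorm.
* For intervals with disjoint interiors, $\sum_I|\Delta_If|^2\le2\Phi(f)$.

By homogeneity, it suffices to prove $\Phi(Wy)\le\Phi(y)$ when $\gamma:=\|W\|_2=\pi/(2L_n)\le1$. Below, $C$ denotes absolute constants. Fix $\alpha>0$ and set

$$z=Wy,\quad \ell=\ln^2n,\quad \beta=e^\ell\alpha,\quad Q=4\ell\sqrt n,\quad \delta=\alpha/Q,\quad S=\Phi_{\delta,Q\beta}(y).$$

We bound $\Phi_{\alpha,\beta}(z)$ in terms of $S$, and then integrate over $\alpha$.

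**Step 1: a dual sequence.** For each $\varepsilon\in[\alpha,\beta]$ and each $i$, choose a family of intervals maximizing $\sum_I(|\Delta_Iz_i|-\varepsilon)$. There are finitely many families, so the choice can be piecewise constant in $\varepsilon$. Let $k_\varepsilon$ be the total number of chosen intervals. Let $\varsigma_{\varepsilon,i}[t]$ equal the sign of $\Delta_Iz_i$ on the steps of a chosen $I$, and zero elsewhere. Define

$$w=\int_\alpha^\beta\varsigma_\varepsilon\,d\varepsilon,\qquad R=\int_\alpha^\beta\varepsilon k_\varepsilon\,d\varepsilon,\qquad \Gamma=\sum_tw[t]^\top W(y[t]-y[t-1]).$$

Then $\Phi_{\alpha,\beta}(z)=\Gamma-R$. This vanishes if $R=0$, so assume $R>0$.

Extend $w$ by zero at both ends. The total variation of $\varsigma_\varepsilon$, summed over coordinates, is at most $2k_\varepsilon$. Hence $w$ has total variation at most $2R/\alpha$.

Split the integral defining $w/2$ at a level $\eta$. The part with $\varepsilon\le\eta$ has coordinate increments at most $\eta$. The other part has total variation at most $\int_{\varepsilon>\eta}k_\varepsilon\,d\varepsilon$, which therefore bounds $V_\eta(w/2)$. Integrating over $\eta$ gives the first of the bounds

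$$\Phi(w/2)\le R,\qquad |w[t]|^2\le\min(n\beta^2,8R).\tag{8}$$

The second follows from the first and from $|w|_\infty\le\beta$.

**Step 2: a change of time.** Form a continuous path $X=(y,w/2)$ in $\mathbb R^{2n}$ by moving $w$ and $y$ linearly in turn, so that $\Gamma=\int w^\top W\,dy$.

Fix $N>S+R$. The function $t\mapsto\Phi_{\delta,Q\beta}(X|_{[0,t]})$ is nondecreasing and at most $S+R$. It is continuous, since its increments are at most $Q\beta$ times those of the total variation. Add a linear term to make it strictly increasing with final value $N$, and use the result as the new time. Extend $X$ by constants outside $[0,N]$.

Since $V_\varepsilon$ is superadditive over adjacent intervals, any interval $I$ of length at most $h$ satisfies

$$\sum_i\int_\delta^{Q\beta}(|\Delta_IX_i|-\varepsilon)_+\,d\varepsilon\le h.$$

If $h\le n\beta^2$, this forces $|\Delta_IX_i|\le Q\beta$ for all $i$, because $(Q\beta-\delta)^2/2>n\beta^2$. The left side then equals $\frac12\sum_i(|\Delta_IX_i|-\delta)_+^2$. Hence

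$$|\Delta_IX|\le\sqrt{2h}+\sqrt{2n}\,\delta\le\sqrt{2h}+\alpha/2.$$

Since $R>0$ and $\gamma\le1$, some increment of $y$ has norm greater than $\alpha$. So $N>\alpha^2/8$. Put $h_0=\alpha^2$ and $h_1=\min(n\beta^2,8N)\ge h_0$. We have shown that

$$|\Delta_IX|\le2\sqrt h\qquad\text{whenever }|I|\le h\text{ and }h\in[h_0,h_1].\tag{9}$$

**Step 3: each amplitude occupies about $\ln n$ time scales.** For $h\in[h_0,h_1]$, let

$$E_h=\frac1h\int|X(t+h)-X(t)|^2dt,\qquad \varepsilon_h=\frac{\sqrt h}{\ell\sqrt n}.$$

Note that $[\varepsilon_h,2\sqrt h]\subset[\delta,Q\beta]$. Averaging over the offsets of a grid of mesh $h$ gives

$$\frac1h\int(|X_i(t+h)-X_i(t)|-\varepsilon)_+\,dt\le V_\varepsilon(X_i).$$

For $0\le u\le2\sqrt h$ we have $(u-\varepsilon_h)_+^2=2\int_{\varepsilon_h}^{2\sqrt h}(u-\varepsilon)_+d\varepsilon$. The increments vanish outside a set of $t$ of length $N+h\le9N$. By (9) and Minkowski's inequality,

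$$E_h^{1/2}\le\big(2\Phi_{\varepsilon_h,2\sqrt h}(X)\big)^{1/2}+\sqrt{18N}/\ell.$$

Hence $E_h\le2\Phi_{\varepsilon_h,2\sqrt h}(X)+CN/\ell$.

A given $\varepsilon$ lies in $[\varepsilon_h,2\sqrt h]$ exactly when $\varepsilon^2/4\le h\le n\ell^2\varepsilon^2$. Also $\ln(h_1/h_0)\le3\ell$. Therefore

$$\int_{h_0}^{h_1}E_h\frac{dh}h\le2N\ln(4n\ell^2)+CN.\tag{10}$$

**Step 4: the Fourier estimate.** Let $\varphi_h$ be the triangular probability density on $[-h,h]$. Split $\Gamma$ according to

$$y=(y-\varphi_{h_0}*y)+(\varphi_{h_0}-\varphi_{h_1})*y+\varphi_{h_1}*y.$$

By (9), the first term has norm at most $2\alpha$. Integration by parts bounds its contribution by $4\gamma R$.

By (9) again, the derivative of the third term has norm at most $4/\sqrt{h_1}$. By (8), $|w|\le\sqrt{h_1}$, and $w$ is supported in $[0,N]$. So this term contributes at most $4\gamma N$.

For the middle term, let $\xi=(\xi_y,\xi_w/2)$ be the Fourier transform of the measure $dX$, and let $\psi=\widehat\varphi_{h_0}-\widehat\varphi_{h_1}$. Since $|\xi_w||\xi_y|\le|\xi|^2$, Plancherel's theorem bounds the contribution by

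$$\gamma\int|\omega||\psi(\omega)|\,d\nu(\omega),\qquad d\nu=\frac{|\xi(\omega)|^2}{2\pi\omega^2}\,d\omega.\tag{11}$$

It also gives $\int|e^{ih\omega}-1|^2d\nu=\int|X(t+h)-X(t)|^2dt$.

From $\widehat\varphi_h=(2-2\cos h\omega)/(h\omega)^2$ we get $|\psi|\le\min\{1,\,4(h_0\omega)^{-2},\,(h_1\omega)^2\}$. Split the identity $\pi|\omega|=\int_0^\infty|e^{ih\omega}-1|^2h^{-2}dh$ at $h_0$ and $h_1$. The outer parts are at most $h_0\omega^2$ and $4/h_1$, so

$$\pi|\omega||\psi|\le\int_{h_0}^{h_1}|e^{ih\omega}-1|^2\frac{dh}{h^2}+\sum_{h\in\{h_0,h_1\}}\frac Ch\min(h^2\omega^2,1).$$

The $\nu$-integral of the first term is the left side of (10). For the others, use

$$\min(h^2\omega^2,1)\le \frac Ch\int_0^h|e^{is\omega}-1|^2ds.$$

By (9), their $\nu$-integrals are at most $C(N+h)\le CN$.

Combining the three contributions and letting $N\downarrow S+R$, we obtain

$$\Gamma\le\theta(S+R),\qquad \theta=\tfrac{2\gamma}\pi(\ln n+4\ln\ln n+C_1),$$

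for an absolute constant $C_1$. If $C_0\ge C_1$, then $\theta\le1$, and so $\Phi_{\alpha,\beta}(z)=\Gamma-R\le\theta S$.

**Step 5: summing over amplitudes.** Integrating the last inequality against $d\alpha/\alpha$ gives

$$\ell\,\Phi(z)\le\theta(\ell+2\ln Q)\Phi(y).$$

Since $(\ln Q)/\ell=O(1/\ln n)$, we have $\theta(1+2(\ln Q)/\ell)\le1$ for a sufficiently large absolute $C_0$. ∎

## Appendix C. Proof of Theorem 2

**Bounded quadratic variation.** Let $\rho=\frac2\pi L_n\|W\|_2<1$. Consider (4) with $\lambda=1$ and $B=0$ on a finite horizon, and put $z=Wy$.

Start a random sequence at $y_i[0]$. At step $t$, independently with probability $D_{ii}[t]$, replace its value by $z_i[t-1]$. Its expectation is $y_i$. Each realization is a nondecreasing time change of $(y_i[0],z_i[0],z_i[1],\dots)$. Convexity, the triangle inequality and Lemma 1 give

$$\Phi(y)^{1/2}\le\Phi(z)^{1/2}+\frac{|y[0]-z[0]|}{\sqrt2}\le\rho\,\Phi(y)^{1/2}+\sqrt2\,|y[0]|.$$

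Thus, for intervals with disjoint interiors,

$$\sum_I|\Delta_Iy|^2\le\frac{4|y[0]|^2}{(1-\rho)^2}.\tag{12}$$

After padding with zeros, this also applies to every principal submatrix of $W$.

**Bounded inputs.** We show that all principal submatrices are schedule-stable, by induction on their size. Size zero is trivial. Denote the current submatrix by $W$, and let $|B[t]|_\infty\le\beta$. Constants may depend on $W$ but not on the schedule.

Consider a time interval with initial state $y_0$ on which $\sum_tD_{jj}[t]\le\eta$ for some $j$. Treat $y_j$ as an input to the other coordinates. The induction hypothesis and (4) give

$$\max|y|\le C(|y_0|+\beta+\max|y_j|),\qquad \max|y_j|\le|y_0|+C\eta(\max|y|+\beta).$$

Fix $\eta>0$ small enough that these imply $\max|y|\le C(|y_0|+\beta)$.

Cut time into rounds, ending a round as soon as every coordinate has $\sum_tD_{jj}[t]>\eta$ within it. The preceding bound covers all but the last step of a round. So on any $k$ consecutive rounds, the last possibly incomplete,

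$$\max|y|\le C_k(|y_0|+\beta).\tag{13}$$

Now take $B=0$ and $k$ complete rounds. By (12), in one of them $y$ oscillates by at most $\varepsilon=C|y_0|/\sqrt k$. Let $\bar y$ be the state at the start of that round. Summing coordinate $j$ of (4) over the round gives

$$|((W-I)\bar y)_j|\le\varepsilon/\eta+C\varepsilon.$$

Since $I-W$ is invertible, $|\bar y|\le C\varepsilon$. By (12), all later states are also at most $C\varepsilon$. Fix $k$ so that this is at most $|y_0|/2$.

For general $B$, linearity and (13) show that $k$ complete rounds end in a state of norm at most $|y_0|/2+C_k\beta$. Iterate this, and apply (13) to the remaining rounds. ∎

## Appendix D. Proof of Theorem 3

**An unstable sweep.** Let $K$ be the cosecant matrix of Hilbert's inequality [7]:

$$K_{ii}=0,\qquad K_{ij}=\frac1{n\sin(\pi(i-j)/n)}.$$

The orthogonal vectors $(e^{\mathrm i\pi(2k-1)j/n})_j$, $1\le k\le n$, are eigenvectors. Summing the Dirichlet kernel gives their eigenvalues $-\mathrm i(n+1-2k)/n$, so $\|K\|_2<1$. The entries of $K$ are positive below the diagonal and negative above it. Each row of $|K|$ sums to $\mu_n$.

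Put $G=\gamma K$. Let $\Pi_0$ be the sweep that replaces $y_i$ by $(Gy)_i$ for $i=1,\dots,n$ in turn. If all entries of $y$ are at least $c>0$, induction on $i$ shows that all entries of $\Pi_0y$ are at most $-\gamma\mu_nc$. So $\Pi_0$ has spectral radius greater than one.

Choose $\rho>1$ below this spectral radius and different from the modulus of every eigenvalue. Split $y=y_++y_-$ along the spectral subspaces outside and inside the circle of radius $\rho$. In adapted norms, every matrix in a small neighborhood $\mathcal U$ of $\Pi_0$ preserves the cone $\|y_-\|\le\|y_+\|$ and multiplies $\|y_+\|$ there by at least $\rho$.

**The network.** Divide time into rounds of $n$ slots, each slot having $m$ steps. Let $\chi_i[t]=0$ in slot $i$ and $\chi_i[t]=1$ otherwise, with $\chi[0]=0$. The input is $x[t]=\chi[t]-\chi[t-1]$, so $x^*=0$.

Take $W$ in a small ball around $G$, on whose closure $\|W\|_2<\gamma$, $|W_{ii}|\le\frac12$, and $W_{ij}<0$ for $i<j$. Take

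$$\|F+AI\|_\infty<1,\qquad b=\frac{(I-W)\nu}{nm},\qquad \nu\in(1,2)^n,$$

where $m$ and $A$ will be large. This set of parameters is open, and $a^*=\nu/(nm)$ is nondegenerate.

Let $N[t]=\sum_{k\le t}s[k]$ and $q[t]=(W-I)N[t]+tb$. For large $m$,

$$|v[t]-q[t-1]+A\chi[t]|_\infty\le2.\tag{14}$$

We show that $q$ is bounded, uniformly in these parameters and in all large $m$ and $A$.

**Upper bound.** Let $c_0$ bound $nm|b|_\infty$, and suppose $q\le3+c_0$ entrywise at the start of a round. By (14), neuron $i$ needs $q_i\ge-1$ to fire in its slot, and $q_i\ge A-1$ to fire outside it.

Consider the round up to the first out-of-slot spike, if any. Each spike of neuron $i$ lowers $q_i$ by at least $\frac12$. Its number $k_i$ of spikes therefore satisfies

$$k_i\le1+2\Big(4+2c_0+\sum_{j<i}k_j\Big).$$

So all $k_i$, and all changes of $q$ during this time, are bounded by a constant. For large $A$, no out-of-slot spike can then occur.

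For large $m$, neuron $i$ is silent at some step of its slot, and there $q_i<3$. For the rest of the round only neurons $j\ge i$ fire, and their spikes lower $q_i$. Hence $q\le3+c_0$ at the end of the round. By induction, these bounds hold in every round.

**Lower bound.** Measure time in rounds and let $Z=-\nu^\top q$. Given the upper bound, it suffices to bound $Z$ above. Suppose instead that for each $j$, some such network first reaches $Z\ge j$ at round $t_j$. The increments of $Z$ are bounded, so $t_j\ge cj$ for some $c>0$.

On $[-c,0]$, consider the linearly interpolated paths

$$q(t_j+jt)/j,\qquad \big(N(t_j+jt)-N(t_j)\big)/j.$$

They are uniformly bounded and Lipschitz. Along a subsequence they converge to $\bar q$ and $\bar N$, while $W$ and $\nu$ also converge. Almost everywhere,

$$\bar q\le0,\qquad \bar q'=(I-W)(\nu-\bar N'),\qquad \bar N_i'=0\ \text{ on }\{\bar q_i<0\}.$$

Also $\bar Z=-\nu^\top\bar q$ satisfies $\bar Z\le\bar Z(0)=1$.

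Since $\bar q_i'=0$ almost everywhere on $\{\bar q_i=0\}$, we have $\bar N'^\top\bar q'=0$ almost everywhere. Therefore

$$\bar Z'=-(\nu-\bar N')^\top(I-W)(\nu-\bar N').$$

Near $t=0$, some $\bar q_i$ is negative, so $|\nu-\bar N'|\ge1$. Thus $\bar Z$ is strictly decreasing there, which contradicts $\bar Z\le\bar Z(0)$.

So $q[t]=t(I-W)(a^*-a[t])$ is uniformly bounded. Together with (14), this proves conclusion 1.

**The gradient.** By (14), $D_{ii}\ge g_0>0$ during slot $i$, where $g_0$ does not depend on $m$ or $A$. The other entries of $D$ tend to zero uniformly as $A\to\infty$.

If those entries were zero, a homogeneous step of (4) in slot $i$ would change only $y_i$. It would multiply the distance from $y_i$ to $\sum_{j\ne i}W_{ij}y_j/(1-W_{ii})$ by at most $1-g_0/2$. So we may choose the ball around $G$ small, then $m$ large, and then $A$ large, so that the homogeneous map of every round lies in $\mathcal U$.

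Take $y_*\ne0$ in the cone, and use the direction

$$\dot F=(I-W)y_*\mathbf 1^\top/(n-1),\qquad \dot W=0,\qquad \dot b=0.$$

Then $p^*=0$, so $\dot a^*=0$. Also $\langle p\rangle[t]=\dot F\chi[t]=(I-W)y_*$ for all $t\ge1$. Hence $y[t]-y_*$ solves the homogeneous recursion from $-y_*$, and it has norm at least $c\rho^k$ after $k$ rounds. Single steps have bounded norm, so the same bound holds within rounds with a smaller $c$. Dividing by $T$ proves conclusion 2. ∎

## Appendix E. Proof of Proposition 1

Let $\omega=g(0)$. Constants may depend on $g$. Take $m$ core neurons coupled by $G=\alpha K$, where $K$ now has size $m$ and

$$\omega\alpha(\mu_m-\tfrac12)=2-\omega.$$

**The sweep.** Let $\Pi_0$ replace $y_i$ by $(1-\omega)y_i+\omega(Gy)_i$ for $i=1,\dots,m$ in turn. If $L\ge0$ is the lower triangular part of $G$, then

$$I+\Pi_0=\omega\alpha(I-\omega L)^{-1}\big((\mu_m-\tfrac12)I-|K|\big).$$

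The symmetric circulant $|K|$ has the eigenvalue $\mu_m$. Its other eigenvalues are at most $\mu_m-1$, because its off-diagonal entries are at least $1/m$. Hence

$$\det(I+\Pi_0)<0,\qquad \|(I+\Pi_0)^{-1}\|_\infty=O(\sqrt m\ln m).\tag{15}$$

Put $\eta=\omega/4$. Since $\eta^x+\eta^{1-x}\le1+\eta$ on $[0,1]$, the operator norm of $\omega L$ for the norm $\max_i\eta^{i/m}|y_i|$ is at most $\omega\alpha\mu_m(1+\eta)/2$. This tends to a limit below one, so $\|(I-\omega L)^{-1}\|_\infty=O(1)$. It follows that every consecutive part of the sweep has $\infty$-norm $O(1)$.

**The network.** Let $P=m+1$. Add two groups of $m^6$ neurons with no incoming weights. The first has bias $2$ and always fires. The second has bias $1/P$ and fires at multiples of $P$. Core neuron $i$ receives total weights $o_i$ and $r_i$ from these groups, divided equally among their members.

Write $t=kP+\phi$ with $1\le\phi\le P$. We want core neuron $i$ to fire exactly when $\phi\ge i+1$. Let $N[t]$ count the spikes of this pattern, and let $f(\phi)=(G-I)N[\phi-1]$. Its entries are $O(m)$. Set

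$$o_i=f_i(i+1)+(i+1)A-1,\qquad b_i=A-o_i,\qquad r_i=-PA-((G-I)N[P])_i.$$

If the pattern holds before time $t$, then

$$v_i[t]-1=A(\phi-i-1)+f_i(\phi)-f_i(i+1).$$

Take $A$ to be a large constant times $m$. The pattern then holds for all $t$ by induction, and $|v_i-1|\ge m$ unless $\phi=i+1$. The core potentials are periodic and the core rates lie in $(0,1)$. So the rates converge at speed $O(1/T)$ to a nondegenerate equilibrium.

Since $o_i,r_i=O(m^2)$, the added weights have spectral norm $O(m^{-1/2})$. Choose the largest $m$ with $m+2m^6\le n$, and pad with isolated neurons of bias $2$. Then

$$\|W\|_2\le\alpha+O(m^{-1/2})\le\frac{6\pi+o(1)}{\omega\ln n}.$$

**The gradient.** We have $D_{ii}=\omega$ at phase $i+1$, and $D_{ii}=O(m^{-2})$ otherwise. Parts of the sweep are bounded, so the homogeneous map $\Pi$ of one period on the core satisfies $\|\Pi-\Pi_0\|_\infty=O(1/m)$. By (15), $\det(I+\Pi)<0$ for large $m$. Thus $\Pi$ has a real eigenvector $y_*$ with eigenvalue below $-1$.

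Take $\dot b=-\dot o=(I-G)y_*$ on the core. Then $p^*=0$ and $\langle p\rangle[t]=(I-G)y_*$ for $t\ge1$. The conclusion follows as in Appendix D. ∎

## Appendix F. Discussion of Limitations

The threshold is a worst-case statement about many time steps. It does not say that typical trained networks explode. We have not optimized $C_0$, so Theorem 2 is mainly of asymptotic interest.

The constant $\pi/2$ is proved sharp for IF neurons with time-varying inputs. For constant inputs we determine only the order $1/\ln n$, and for LIF neurons we prove only the convergence half.

Differentiating through the reset is essential. If the reset is detached, a single IF neuron with $W=0$ and bias in $(0,1)$ has $\dot v[t]=t$ in the bias direction. Its gradient then grows linearly in $T$.
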